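# Activized Learning with Nonparametric Classification Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every VC class, every passive learning algorithm can be converted into an active learning algorithm of asymptotically smaller label complexity when the noise rate is an unknown function from a family whose Kolmogorov widths decay faster than every exponential. A local form of this condition covers all entire noise functions on the line. This extends the theorem of (Yang and Hanneke, 2013) from constant noise rates to infinite-dimensional noise models. For closed convex invariant models on a compact homogeneous space, the condition is also necessary. If such a model is bounded away from zero and its widths decay like $\rho^k$, the largest factor of labels that can be saved universally is of order $\rho^{-4}$.

## 1. Introduction

An active learner chooses which points of an unlabeled pool to have labeled, with the aim of using fewer labels than a passive learner. *Activized learning* (Hanneke, 2012) asks for this advantage in a strong form. One meta-algorithm, called a *universal activizer*, must accept any passive algorithm and reduce its label complexity by an unbounded factor on every nontrivial distribution.

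Building on (Balcan et al., 2010), (Hanneke, 2012) constructed universal activizers for all VC classes in the realizable case. The same work showed that they need not exist under general noise, because the noise can carry information about the target. (Yang and Hanneke, 2013) then constructed universal activizers when labels are flipped at an unknown constant rate, and asked which larger noise models admit them. Later work has determined optimal distribution-dependent rates in the realizable case (Hanneke et al., 2024) and the first-order minimax query complexity in the agnostic case (Hanneke, 2025). Those results do not compare a learner with every passive algorithm on each noisy distribution.

Here we let the noise rate be an unknown function of the instance. We find that universal activizers exist for many infinite-dimensional families of such functions, and that the relevant quantity is how quickly the family can be approximated by linear spaces. We give a sufficient condition on arbitrary instance spaces and prove that it is exact for convex invariant families. For example, entire noise functions admit universal activizers. Periodic noise functions with a bounded analytic extension to the strip $|\mathrm{Im}\,z|<R$ do not, even if they are arbitrarily close to constant. For them, the optimal saving is a factor $\Theta(e^{2R})$.

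Our construction keeps the de-noise, re-noise and select architecture of (Yang and Hanneke, 2013), but needs a different re-noising step. That step is related to sample amplification (Axelrod et al., 2020), although we need only a short list containing a good classifier, and not one enlarged sample that is close to genuine in total variation.

Section 2 gives the definitions and an overview. Section 3 treats de-noising, and Section 4 treats re-noising and selection. Section 5 proves the main result, and Section 6 proves the converse.

## 2. Notation and Definitions

Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,+1\}$ of VC dimension $d<\infty$. For a distribution $\mathcal D_{XY}$ with marginal $\mathcal D$, write
$$\mathrm{er}(g)=\mathbb P(g(X)\ne Y),\qquad \nu=\inf_{h\in\mathbb C}\mathrm{er}(h),\qquad \mathrm{ex}(g)=\mathrm{er}(g)-\nu,\qquad \mathrm{dist}(g,g')=\mathcal D(g\ne g').$$

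**Definition 1.** A *noise model* is a nonempty set $\mathcal N$ of measurable functions $\eta:\mathcal X\to[0,1/2)$, each with $\sup\eta<1/2$. The set $\mathrm{Noise}(\mathbb C,\mathcal N)$ consists of all $\mathcal D_{XY}$, with any marginal, such that $\mathbb P(Y\ne h^*(X)\mid X)=\eta(X)$ for some $h^*\in\mathbb C$ and $\eta\in\mathcal N$.

Uniform classification noise is the model of constant functions. In general $\nu=\mathrm{er}(h^*)$, and with $\beta=1-2\sup\eta>0$, every classifier $g$ satisfies
$$\beta\,\mathrm{dist}(g,h^*)\le \mathrm{ex}(g)\le \mathrm{dist}(g,h^*).\tag{1}$$
The learner knows $\mathbb C$ and $\mathcal N$, but not $\mathcal D$, $h^*$, $\eta$ or $\beta$.

The data are an i.i.d. sequence $(X_i,Y_i)_{i\ge1}$, whose first $m$ terms form $\mathcal Z_m$. A passive algorithm $\mathcal A_p$ is any map from finite labeled sequences to classifiers. An active algorithm with budget $n$ sees the $X_i$, may randomize, and sequentially requests at most $n$ of the $Y_i$.

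**Definition 2.** An algorithm *achieves label complexity* $\Lambda$ if, for all $\mathcal D_{XY}$, $\varepsilon>0$ and $n\ge\Lambda(\varepsilon,\mathcal D_{XY})$, its expected error rate is at most $\varepsilon$. Here a passive algorithm receives $\mathcal Z_n$ and an active one has budget $n$. A distribution is *nontrivial* for $\Lambda$ if $\Lambda(\nu+\varepsilon,\mathcal D_{XY})$ is finite for all $\varepsilon>0$ and is $\omega(\log^j(1/\varepsilon))$ for every $j$, as $\varepsilon\to0$.

**Definition 3.** Let $K\in[1,\infty]$. A meta-algorithm $\mathcal A_a$ is a *universal $K$-activizer* for $\mathbb C$ under $\mathcal N$ if the following holds for every $\mathcal A_p$ and every $\Lambda_p$ it achieves. The active algorithm $\mathcal A_a(\mathcal A_p,\cdot)$ achieves some $\Lambda_a$ such that each $\mathcal D_{XY}\in\mathrm{Noise}(\mathbb C,\mathcal N)$ nontrivial for $\Lambda_p$ has a $c\in[1,\infty)$ with
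$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(\nu+c\varepsilon,\mathcal D_{XY})}{\Lambda_p(\nu+\varepsilon,\mathcal D_{XY})}\le\frac1K.\tag{2}$$
The *saving* $S(\mathcal N)$ is the supremum of those $K$ for which every VC class on $\mathcal X$ has a universal $K$-activizer under $\mathcal N$.

The case $K=\infty$ is the *universal activizer* of (Hanneke, 2012; Yang and Hanneke, 2013). Running $\mathcal A_p$ itself shows that $S(\mathcal N)\ge1$.

**Definition 4.** For a uniformly bounded set $F$ of real functions, let
$$w_k(F)=\inf_{\dim V\le k}\ \sup_{f\in F}\ \inf_{v\in V}\|f-v\|_\infty,\qquad \rho(F)=\limsup_{k\to\infty}w_k(F)^{1/k},$$
where $V$ ranges over linear spaces of bounded functions. Let $\rho^*(\mathcal N)$ be the infimum of those $\rho>0$ with the following property. There are measurable sets $\mathcal X_1\subseteq\mathcal X_2\subseteq\cdots$ with union $\mathcal X$ such that each restriction $\mathcal N|_{\mathcal X_l}$ is a countable union of sets $F$ with $\rho(F)<\rho$.

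The $w_k$ are the Kolmogorov widths. Clearly $\rho^*(\mathcal N)\le\rho(\mathcal N)\le1$.

*Fresh* points come from a previously unused part of the data sequence. We write $\mathrm{negl}(n)$ for any quantity that is at most $\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$. Asymptotic constants may depend on $\mathcal D_{XY}$ unless stated otherwise. As is customary, we assume that the events and selections defined from $\mathbb C$ and $\mathcal N$ are measurable.

### 2.1. Summary of Results

Theorem 1 shows that $\rho^*(\mathcal N)=0$ gives a universal activizer for every VC class. It also shows that $S(\mathcal N)$ is at least of order $\rho^*(\mathcal N)^{-4}$ for models bounded away from zero. Theorem 2 gives matching negative results for closed convex invariant models. The positive results hold for every $c>1$ in (2), and the negative results exclude every $c<\infty$.

The following count explains the fourth power. A sample of size $m$ resolves $\eta$ to about $m^{-1/2}$, and at this precision the model has about $k=\ln m/(2\ln(1/\rho))$ dimensions. With only $m/K$ labels, roughly $K^{k/2}$ possibilities remain. We can afford to test these individually if there are fewer than $m$ of them, that is, if $K<\rho^{-4}$.

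The main difficulty is that the passive algorithm may have a very small expected excess error, so even rare misestimates of $\eta$ matter. (Yang and Hanneke, 2013) search a confidence interval polynomially wider than the statistical error. In growing dimension, this would produce superpolynomially many candidates. We instead use confidence sets at many levels. In the first we re-noise at random. In the others we keep a few separated classifiers around which the output of $\mathcal A_p$ can concentrate. Their guarantees weaken with the level, but the probability of needing a level falls faster.

## 3. De-noising Based on Shatterable Sets

We first infer $h^*$ on most of the space. The method and its analysis adapt the shatterable-set technique of (Hanneke, 2012). A set of classifiers *shatters* a $\kappa$-tuple if it realizes all $2^\kappa$ sign patterns on it. Every nonempty set shatters the empty tuple. Write $V[(x,y)]=\{h\in V:h(x)=y\}$.

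> **Subroutine 1.** Input: budget $b$. Output: $f_0,\dots,f_d:\mathcal X\to\{-1,+1,\bot\}$.
>
> 1. Request the labels of $b$ fresh points. Let $V$ be the set of $h\in\mathbb C$ whose empirical error is within $3b^{-1/4}$ of the minimum.
> 2. For each $\kappa=0,\dots,d$, take $b$ fresh unlabeled $\kappa$-tuples $T_1,\dots,T_b$, and let $J=\{j:V\text{ shatters }T_j\}$.
> 3. Call $y$ *plausible* at $x$ if $V[(x,y)]$ shatters $T_j$ for at least $3|J|/4$ indices $j\in J$. Let $f_\kappa(x)$ be the plausible label if there is exactly one, and $\bot$ otherwise.

**Lemma 1.** *For each $\mathcal D_{XY}\in\mathrm{Noise}(\mathbb C,\mathcal N)$ there are $\kappa\le d$ and $\delta_b\to0$ such that, with probability $1-\mathrm{negl}(b)$, we have $\mathcal D(f_\kappa=-h^*)=0$ and $\mathcal D(f_\kappa=\bot)\le\delta_b$.*

*Proof.* Let $B(r)=\{h\in\mathbb C:\mathrm{dist}(h,h^*)\le r\}$ and $r_b=5b^{-1/4}/\beta$. By the VC inequality, with probability $1-e^{-\Omega(\sqrt b)}$ all empirical errors are within $b^{-1/4}$ of the true errors. Then (1) gives $B(b^{-1/4})\subseteq V\subseteq B(r_b)$.

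Let $\partial_\kappa$ be the set of $\kappa$-tuples shattered by $B(r)$ for every $r>0$. Take the largest $\kappa$ with $\delta:=\mathcal D^\kappa(\partial_\kappa)>0$, so that $0\le\kappa\le d$. Put $\psi_b(T)=\mathcal D\{x:B(r_b)\text{ shatters }(T,x)\}$. By continuity of measure, $\mathbb P(B(r_b)\text{ shatters }T_1)\to\delta$ and $\mathbb E\psi_b(T_1)\to0$. Hoeffding's inequality therefore gives, with probability $1-\mathrm{negl}(b)$,
$$0.9\delta b\le|\{j:T_j\in\partial_\kappa\}|\le|J|\le1.1\delta b,\qquad \frac1b\sum_j\psi_b(T_j)\le\mathbb E\psi_b(T_1)+b^{-1/4}.$$

If $T_j\in\partial_\kappa$, each pattern on $T_j$ is realized by members of $V$ arbitrarily close to $h^*$. For almost every $x$, one of these agrees with $h^*$ at $x$, so $V[(x,h^*(x))]$ shatters $T_j$. Since $0.9/1.1>3/4$, the label $h^*(x)$ is plausible almost everywhere. This proves the first claim.

If both labels are plausible at $x$, then $V$ shatters $(T_j,x)$ for at least $|J|/2\ge0.45\delta b$ indices. By Markov's inequality, such $x$ have mass at most $(\mathbb E\psi_b(T_1)+b^{-1/4})/(0.45\delta)$, which tends to zero. ∎

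## 4. Subroutines for Nonparametric Classification Noise

**Covering the Noise Model.** For $p\in[0,1]^s$, let $P_p$ be the law on $\{0,1\}^s$ of independent bits with means $p_i$. Define
$$H(p,p')^2=\sum_i\Big(1-\sqrt{p_ip_i'}-\sqrt{(1-p_i)(1-p_i')}\Big),\qquad \chi(p,p')=\sum_i\frac{(p_i-p_i')^2}{p_i'(1-p_i')},$$
and denote the summands by $H_i^2$ and $\chi_i$. Since
$$2H_i^2=\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2+\big(\sqrt{1-p_i}-\sqrt{1-p_i'}\big)^2,$$
$H$ is a metric, $H^2\le\chi$, and $(p_i-p_i')^2\le4(p_i+p_i')H_i^2$. Also $H(p,\cdot)^2$ is convex. We will use
$$P_p(E)^2\le e^{\chi(p,p')}P_{p'}(E),\qquad \sum_\xi\sqrt{P_p(\xi)P_{p'}(\xi)}=\prod_i(1-H_i^2)\ge e^{-2H(p,p')^2}.\tag{3}$$
The first follows from Cauchy–Schwarz and $\sum_\xi P_p(\xi)^2/P_{p'}(\xi)=\prod_i(1+\chi_i)$. The second holds for $p,p'\in[0,1/2]^s$, where $H_i^2\le1/2$.

For an integer $k\ge1$ and $A\ge e$, call $F\subseteq[0,1/2]^s$ *$(k,A)$-regular* if the following holds for all $R\ge\Delta\ge1$. For every $S\subseteq F$ of $H$-diameter at most $R$, there are at most $(AR/\Delta)^k$ points $p'\in(0,1)^s$ such that each $p\in S$ has $\chi(p,p')\le\Delta^2$ for one of them. We call these points a *$\Delta$-cover*. Because $H^2\le\chi$,
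$$\text{a subset of }S\text{ with pairwise }H\text{-distances above }2\Delta\text{ has at most }(AR/\Delta)^k\text{ elements.}\tag{4}$$

**Lemma 2.** *Suppose every point of $F\subseteq[0,1/2]^s$ is within sup-distance $r$ of a subspace $V$ of dimension at most $k$.*

*(a) If $r=1/(64s)$, then $F$ is $(2k,16)$-regular.*

*(b) If $F\subseteq[a,1/2]^s$ with $a>0$ and $r=\sqrt{a/(32s)}$, then $F$ is $(k,13/\sqrt a)$-regular.*

*Proof.* Fix a nonempty $S$ and $R,\Delta$ as above.

(a) Let $\bar S$ be the closed convex hull of $S$. Let $\Gamma$ be the compact convex set of points of $V$ within sup-distance $r$ of $\bar S$, and put $t=\Delta^2/(64R^2)$. We first find at most $(4/t)^k$ points that meet every set $(1-t)v+t\Gamma$, $v\in\Gamma$.

Work in the affine hull of $\Gamma$, of dimension $k'\le k$. The case $k'=0$ is trivial. Otherwise we use the classical averaging identity (see Stein, 1956)
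$$\int_\Gamma\mathrm{vol}(\Gamma\cap(2y-\Gamma))\,dy=2^{-k'}\mathrm{vol}(\Gamma)^2.$$
It lets us choose the origin in $\Gamma$ so that $\Gamma_0=\Gamma\cap(-\Gamma)$ has volume at least $2^{-k'}\mathrm{vol}(\Gamma)$. Take a maximal set of $y\in(1-t)\Gamma$ whose translates $y+(t/2)\Gamma_0$ are disjoint. These translates lie in $\Gamma$, so there are at most $(4/t)^k$ of them. By maximality, each $(1-t)v+t\Gamma_0$ contains a chosen $y$. The required property does not depend on the choice of origin, so we return to the original coordinates.

For each chosen $y$, take $\tilde y\in\bar S$ within $r$ of it, and put $p'=\tilde y+2r\mathbf 1\in(0,3/4]^s$. Given $p\in S$, take $v\in\Gamma$ within $r$ of $p$, and a chosen $y\in(1-t)v+t\Gamma$. Then $y$ is within $r$ of $\bar p=(1-t)p+tw$ for some $w\in\bar S$. Hence, coordinatewise,
$$t(p+w)\le\bar p\le p'\le\bar p+4r.$$
Convexity gives $H(p,w)\le R$. Therefore
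$$\chi(p,p')\le8\sum_i\frac{t^2(p_i-w_i)^2+(p_i'-\bar p_i)^2}{p_i'}\le32tR^2+32rs\le\Delta^2.$$
The number of points is at most $(4/t)^k=(16R/\Delta)^{2k}$.

(b) On $[a,1/2]^s$ we have $\|p-p'\|_2\le2H(p,p')$ and $\chi(p,p')\le2\|p-p'\|_2^2/a$. So a maximal subset of $S$ with Euclidean distances above $\delta=\Delta\sqrt{a/2}$ is a $\Delta$-cover. Orthogonal projection onto $V$ moves each point by at most $r\sqrt s\le\delta/4$. The projections are more than $\delta/2$ apart and lie in a ball of radius $2R$. Comparing volumes, their number is at most $(1+8R/\delta)^k\le(13R/(\Delta\sqrt a))^k$. ∎

**Estimating the Noise.** Suppose $\xi\sim P_p$, and each coordinate is revealed independently with probability $q\in(0,1]$. The next lemma is an instance of the local covering method of (Le Cam, 1973; Birgé, 1983), using maximum likelihood on a sieve as in (Wong and Shen, 1995).

**Lemma 3.** *If $F$ is $(k,A)$-regular and $u\ge k\ln A$, there is an estimator $\hat p_u$ based on the revealed coordinates such that, for every $p\in F$,*
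$$\mathbb P\big(H(\hat p_u,p)>7\sqrt{u/q}\big)\le e^{-u}.$$

*Proof.* Put $\Delta=\sqrt{u/q}\ge1$. Choose a maximal set of centers in $F$ with pairwise $H$-distances above $2\Delta$. For each center, take a $\Delta$-cover of the points of $F$ within $2\Delta$ of it. After unused points are removed, this cover has at most $(4A)^k$ points, all within $3\Delta$ of the center. Let $\hat p_u$ maximize the likelihood $L$ of the revealed bits over the union of these covers.

By (4), for $j\ge7$ the number of candidates within $(j+1)\Delta$ of $p$ is at most $(A(2j+8))^k(4A)^k\le e^{ju}$. Some candidate $p^\circ$ has $\chi(p,p^\circ)\le\Delta^2$, so
$$\mathbb E[L(p)/L(p^\circ)]=\prod_i(1+q\chi_i)\le e^u.$$
Thus $L(p^\circ)\ge e^{-4u}L(p)$ except with probability $e^{-3u}$.

For any candidate $p'$, we have $\mathbb E\sqrt{L(p')/L(p)}=\prod_i(1-qH_i^2)$. Hence $L(p')\ge e^{-4u}L(p)$ has probability at most $\exp(2u-qH(p,p')^2)$. Summing over the shells $j\Delta<H(p,p')\le(j+1)\Delta$ bounds the failure probability by
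$$e^{-3u}+\sum_{j\ge7}e^{(j+2-j^2)u}\le e^{-u}.\qquad∎$$

**Re-noising the Sample.** In our application, $g_\xi$ below is the output of $\mathcal A_p$ when the de-noised labels are flipped according to $\xi$. Subroutine 2 requests no labels of its own.

> **Subroutine 2.** Input: a closed $(k,A)$-regular $F\subseteq[0,1/2]^s$, classifiers $(g_\xi)_{\xi\in\{0,1\}^s}$, bits revealed at rate $q$, and an integer $z\ge1$. Output: a list of classifiers.
>
> 1. For $j=0,\dots,J=\lceil\log_2(s+2)\rceil$, put $u_j=2^j\cdot50k\ln A$ and $F_j=\{p\in F:H(p,\hat p_{u_j})\le7\sqrt{u_j/q}\}$. Ignore any empty $F_j$.
> 2. Take a smallest $\sqrt k$-cover of $F_0$. For each of its points $p'$, draw $z\cdot11^k$ independent vectors $\xi\sim P_{p'}$ and list the classifiers $g_\xi$.
> 3. Let $\hat d$ be the empirical version of $\mathrm{dist}$ on $\lceil(s+1)e^{2z}\rceil$ fresh unlabeled points.
> 4. For $j=1,\dots,J$, put $W_j=4e^{u_j/4}$, and give each $g\in\{g_\xi\}$ the score
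> $$\sigma_j(g)=\min_{p\in F_j}\mathbb E_{\xi\sim P_p}\hat d(g_\xi,g).$$
> Scan these classifiers in order of increasing score. List $g$ unless it is within $\hat d$-distance $2W_j\sigma_j(g)$ of one already listed at level $j$.

**Lemma 4.** *The list has at most $(z+J)\big(1100A\sqrt{(\ln A)/q}\big)^k$ entries. Suppose $\mathcal D_{XY}\in\mathrm{Noise}(\mathbb C,\mathcal N)$ and the revealed bits come from $P_p$ with $p\in F$. Then, with $\mu=\mathbb E_{\xi\sim P_p}\mathrm{ex}(g_\xi)$,*
$$\mathbb E\min_{g\text{ listed}}\mathrm{ex}(g)\le\Big(1+\frac1k+\frac{e^{-k}}\beta\Big)\mu+2e^{-z}.$$

*Proof.* We first bound the size. Each $F_j$ has diameter at most $14\sqrt{u_j/q}$. Step 2 therefore lists at most $z\big(11\cdot99A\sqrt{(\ln A)/q}\big)^k$ classifiers.

For $g$ listed at level $j\ge1$, let $p_g$ attain its score, and let
$$E_g=\{\xi:\hat d(g_\xi,g)\le W_j\sigma_j(g)\}.$$
Markov's inequality gives $P_{p_g}(E_g)\ge1-1/W_j$. If $g$ is listed after $g'$, then $\hat d(g,g')>W_j\sigma_j(g)+W_j\sigma_j(g')$, so $E_g$ and $E_{g'}$ are disjoint. Split the sum in (3) over $E_g$ and its complement, and apply Cauchy–Schwarz to each part. This gives
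$$e^{-2H(p_g,p_{g'})^2}\le2/\sqrt{W_j}=e^{-u_j/8}.$$
Thus the $p_g$ are at least $\sqrt{u_j}/4$ apart. By (4) with $\Delta=\sqrt{u_j}/10\ge1$, level $j$ lists at most $(140A/\sqrt q)^k$ classifiers. The size bound follows.

For the error bound, let $j^*$ be the least $j$ with $p\in F_j$. It exists because $H\le\sqrt s$ forces $F_J=F$. Lemma 3 gives $\mathbb P(j^*=j)\le e^{-u_j/2}$ for $j\ge1$.

Suppose $j^*=0$. The set $E=\{\xi:\mathrm{ex}(g_\xi)\le(1+1/k)\mu\}$ has $P_p(E)\ge1/(k+1)$. By (3), some point of the cover has $P_{p'}(E)\ge e^{-k}(k+1)^{-2}\ge11^{-k}$. So Step 2 misses $E$ with conditional probability at most $e^{-z}$.

Suppose $j^*=j\ge1$. Let
$$\zeta=\max_\xi|\hat d(g_\xi,h^*)-\mathrm{dist}(g_\xi,h^*)|.$$
This variable is independent of $j^*$, and Hoeffding's bound on the expectation of a finite maximum gives $\mathbb E\zeta\le e^{-z}$. By (1),
$$\hat\mu:=\mathbb E_{\xi\sim P_p}\hat d(g_\xi,h^*)\le\mu/\beta+\zeta.$$
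Some $g^\circ\in\{g_\xi\}$ has $\hat d(g^\circ,h^*)\le\hat\mu$, and hence $\sigma_j(g^\circ)\le2\hat\mu$. Some listed $g$ is within $\hat d$-distance $4W_j\hat\mu$ of $g^\circ$. Consequently
$$\mathrm{ex}(g)\le5W_j\hat\mu+\zeta\le6W_j(\mu/\beta+\zeta).$$
Since $u_j\ge100jk$, the levels $j\ge1$ contribute at most
$$\sum_{j\ge1}24e^{-u_j/4}\,(\mu/\beta+e^{-z})\le e^{-k}(\mu/\beta+e^{-z})$$
to the expectation. Adding the contribution of $j^*=0$ completes the proof. ∎

**Selecting a Classifier.** We use the tournament of (Yang and Hanneke, 2013). Its analysis needs only (1).

> **Subroutine 3.** Input: budget $b$ and classifiers $g_1,\dots,g_N$. Output: one of them, $\hat g$.
>
> 1. Put $\ell=\lfloor b/N\rfloor$. Play a knockout tournament with $N-1$ matches in $\lceil\log_2N\rceil$ rounds.
> 2. In each match, scan $\lceil2\ell e^\ell\rceil$ fresh points and request the labels of the first $\ell$ on which the two classifiers disagree. The one with fewer mistakes advances. If there is a tie or there are too few such points, either may advance.

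**Lemma 5.** *Fix $\gamma>0$ and $\mathcal D_{XY}\in\mathrm{Noise}(\mathbb C,\mathcal N)$. Uniformly over inputs with $N\le n$ and $\ell\ge n^\gamma$,*
$$\mathbb E\,\mathrm{ex}(\hat g)\le(1+o(1))\min_i\mathrm{ex}(g_i)+\mathrm{negl}(n).$$

*Proof.* Let $t=1/\ln^2n$. Consider a match in which $\mathrm{ex}(g)>(1+t)\mathrm{ex}(g')+e^{-\ell}$. Then $e^{-\ell}\le\mathrm{dist}(g,g')\le2\,\mathrm{ex}(g)/\beta$. By a Chernoff bound, the scan finds $\ell$ disagreements except with probability $e^{-\ell/4}$. At a disagreement, $g$ errs with probability
$$\frac12+\frac{\mathrm{ex}(g)-\mathrm{ex}(g')}{2\,\mathrm{dist}(g,g')}\ge\frac12+\frac{\beta t}8.$$
By Hoeffding's inequality, $g$ advances with probability at most $2e^{-\beta^2t^2\ell/32}$. A union bound shows that, with probability $1-\mathrm{negl}(n)$, no match has such an outcome. In that case, with $L=\lceil\log_2N\rceil$,
$$\mathrm{ex}(\hat g)\le(1+t)^L\big(\min_i\mathrm{ex}(g_i)+Le^{-\ell}\big).$$
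Since $(1+t)^L\to1$, the claim follows. ∎

## 5. Main Result: Universal Activizers for Nonparametric Noise

The meta-algorithm uses the noise model only through regularity. For $\tau>0$ and $A\ge e$, say that $\mathcal N$ has *type $(\tau,A)$* if there are measurable sets $\mathcal X_l\uparrow\mathcal X$ such that each $\mathcal N|_{\mathcal X_l}$ is a countable union of sets $F$ with the following property. For all sufficiently large $m$ (depending on $F$), all $s\le m$ and all $x_1,\dots,x_s\in\mathcal X_l$, the *trace*
$$\mathrm{closure}\,\{(\eta(x_1),\dots,\eta(x_s)):\eta\in F\}$$
is $(\lceil\tau\ln m\rceil,A)$-regular.

Enumerate all these pairs $(\mathcal X_l,F)$. The *rank* of $x$ is the least $l$ with $x\in\mathcal X_l$. Suppose $K\ge1$ satisfies
$$\tau\ln\big(4000A\sqrt{K\ln A}\big)=1-3\gamma\quad\text{for some }\gamma>0.\tag{5}$$

> **Meta-Algorithm 1.** Input: $\mathcal A_p$ and budget $n$. Output: a classifier $\hat h$.
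>
> 0. Put $b=\lfloor n/6\rfloor$, $m=\lceil Kn\rceil$, $q=b/(2m)$, $k=\lceil\tau\ln m\rceil$ and $z=\lceil n^\gamma\rceil$.
> 1. Run Subroutine 1 with budget $b$ to obtain $f_0,\dots,f_d$.
> 2. Take a pool of $m$ fresh points. For each $\kappa$, request the labels of the first $\lfloor b/(d+1)\rfloor$ pool points with $f_\kappa=\bot$, or of all of them if there are fewer. Also request the labels of $b$ pool points of highest rank.
> 3. Mark each pool index independently with probability $q$. If more than $b$ are marked, return an arbitrary classifier. Otherwise request their labels.
> 4. For each $\kappa$ and each of the first $\lfloor\ln n\rfloor$ pairs $(\mathcal X_l,F)$:
>    - Let $U$ be the set of pool indices with $f_\kappa(X_i)\ne\bot$ and $X_i\in\mathcal X_l$. Skip this branch unless Step 2 obtained all pool labels outside $U$ and the trace of $F$ on $(X_i)_{i\in U}$ is $(k,A)$-regular.
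>    - For $\xi\in\{0,1\}^U$, let $g_\xi$ be the output of $\mathcal A_p$ on the pool, in its original order, with labels $Y_i$ outside $U$ and $(-1)^{\xi_i}f_\kappa(X_i)$ on $U$.
>    - Run Subroutine 2 on this trace and these classifiers, revealing $\mathbb 1[Y_i\ne f_\kappa(X_i)]$ at the marked indices in $U$.
>    - Run Subroutine 3 on the resulting list with budget $\lfloor b/((d+1)\ln n)\rfloor$.
> 5. Run Subroutine 3 with budget $b$ on the winners of Step 4, and return its output.

If $b=0$ or every branch is skipped, the output is arbitrary. At most $6b\le n$ labels are requested.

**Lemma 6.** *Suppose $\mathcal N$ has type $(\tau,A)$ and (5) holds. For every $\mathcal A_p$ and every $\mathcal D_{XY}\in\mathrm{Noise}(\mathbb C,\mathcal N)$,*
$$\mathbb E\,\mathrm{ex}(\hat h)\le(1+o(1))\,\mathbb E\,\mathrm{ex}(\mathcal A_p(\mathcal Z_m))+\mathrm{negl}(n).\tag{6}$$

*Proof.* Take $\kappa$ from Lemma 1. Fix $l$ with $\mathcal D(\mathcal X\setminus\mathcal X_l)<1/(12K)$, and a pair $(\mathcal X_l,F)$ with $\eta|_{\mathcal X_l}\in F$. For large $n$, Step 4 considers this branch and its trace is regular.

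By Lemma 1 and Chernoff bounds, the following hold with probability $1-\mathrm{negl}(n)$:

- at most $\lfloor b/(d+1)\rfloor$ pool points have $f_\kappa=\bot$;
- at most $b$ pool points lie outside $\mathcal X_l$;
- $f_\kappa(X_i)=h^*(X_i)$ for all $i\in U$.

Call this event $E$. On $E$ the branch is not skipped. Early termination in Step 3 has probability $e^{-\Omega(n)}$, so at negligible cost we may analyze the algorithm with that rule removed.

Let $\mathcal F$ be generated by the data of Step 1, the unlabeled pool, and the pool labels outside $U$. Then $E\in\mathcal F$. Given $\mathcal F$, on $E$, the true flips $\xi_i=\mathbb 1[Y_i\ne f_\kappa(X_i)]$, $i\in U$, have law $P_p$ with $p_i=\eta(X_i)$. They are independent of the marks. For this $\xi$, the classifier $g_\xi$ is exactly the output of $\mathcal A_p$ on the pool with its true labels. Thus Lemma 4 applies conditionally, with
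$$\mu=\mathbb E[\mathrm{ex}(\mathcal A_p(\text{labeled pool}))\mid\mathcal F].$$
Since $\mathrm{ex}\ge0$, we have $\mathbb E[\mu\mathbb 1_E]\le\mathbb E\,\mathrm{ex}(\mathcal A_p(\mathcal Z_m))$. As $k\to\infty$ and $z\ge n^\gamma$, the expectation of $\mathbb 1_E$ times the least excess error in this list is at most the right side of (6).

For large $n$ we have $1/q\le13K$. Lemma 4 and (5) then bound the length of the list by $O(n^\gamma\cdot n^{1-3\gamma})$. Its tournament therefore has at least $n^\gamma$ labels per match, as does the final tournament. Both use fresh data, so two applications of Lemma 5 give (6). ∎

**Theorem 1.** *Let $\mathcal N$ be any noise model.*

*(i) If $\rho^*(\mathcal N)=0$, then every VC class has a universal activizer under $\mathcal N$.*

*(ii) If $\rho^*(\mathcal N)>0$, then $S(\mathcal N)\ge c_0/\rho^*(\mathcal N)$ for an absolute constant $c_0>0$. If in addition all members of $\mathcal N$ are at least $a>0$, then $S(\mathcal N)\ge c_a\,\rho^*(\mathcal N)^{-4}$, where $c_a>0$ depends only on $a$.*

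*In both parts, (2) holds for every $c>1$.*

*Proof.* Suppose first that an active algorithm satisfies (6) with some $m=m(n)\ge Kn$. Let $\Lambda_a$ be the smallest label complexity it achieves, and fix $c>1$. For all large $n$, the factor $1+o(1)$ is at most $(1+c)/2$. The additive term is at most $(c-1)\varepsilon/2$ once $n$ exceeds a polylogarithmic function of $1/\varepsilon$. Hence
$$\Lambda_a(\nu+c\varepsilon,\mathcal D_{XY})\le\Lambda_p(\nu+\varepsilon,\mathcal D_{XY})/K+\mathrm{polylog}(1/\varepsilon).$$
This gives (2) for every nontrivial distribution.

Now take $\rho\in(\rho^*(\mathcal N),1)$ and sets $F$ as in Definition 4. Each has $w_k(F)=o(\rho^k)$.

At $k=\lfloor\ln m/\ln(1/\rho)\rfloor$, the width is $o(1/m)$. By Lemma 2(a), $\mathcal N$ has type $(2/\ln(1/\rho),16)$. Condition (5) then reads $K<c_0/\rho$ for an absolute constant $c_0\in(0,1)$.

At $k=\lceil\ln m/(2\ln(1/\rho))\rceil$, the width is $o(m^{-1/2})$. If the noise functions are at least $a$, Lemma 2(b) gives type $(1/(2\ln(1/\rho)),13/\sqrt a)$. Condition (5) then reads $K<c_a\rho^{-4}$ for some $c_a\in(0,1)$.

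Applying Lemma 6 and letting $\rho\downarrow\rho^*(\mathcal N)$ proves (ii). When $\rho^*(\mathcal N)=1$, or the claimed bound is at most $1$, we use $S(\mathcal N)\ge1$ instead.

If $\rho^*(\mathcal N)=0$, there is a version of Meta-Algorithm 1 for every finite $K$. For each $1\le i\le\ln n$, run the version with $K=8i^3$ on fresh data with budget $\lfloor n/(4i^2)\rfloor$. These runs use at most $n/2$ labels in total. Select among their outputs by Subroutine 3 with budget $\lfloor n/2\rfloor$. For each fixed $i$, Lemmas 5 and 6 show that this single algorithm satisfies (6) with some $m\ge in$, for all large $n$. The limit superior in (2) is therefore at most $1/i$ for every $i$, which proves (i). ∎

The constant functions have $w_1=0$, so Theorem 1(i) contains the theorem of (Yang and Hanneke, 2013). It also applies to the following model, which has no finite parametrization and no common growth bound.

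**Corollary 1.** *Let $\mathcal X=\mathbb R$, and let $\mathcal N$ consist of all $\eta\ge0$ with $\sup\eta<1/2$ that extend to entire functions. Then every VC class has a universal activizer under $\mathcal N$.*

*Proof.* Fix $\rho\in(0,1)$ and let $\mathcal X_l=[-l,l]$. Let $F_{l,j}$ consist of the restrictions to $\mathcal X_l$ of those $\eta\in\mathcal N$ bounded by $j$ on the disc $|z|\le2l/\rho$. As $j$ ranges over the positive integers, these sets cover $\mathcal N|_{\mathcal X_l}$. Cauchy's estimates and Taylor truncation give $w_k(F_{l,j})\le2j(\rho/2)^k$. Hence $\rho^*(\mathcal N)=0$. ∎

## 6. A Matching Converse

Let $\mathcal X$ be a compact metric space on which a compact metrizable group $G$ acts continuously and transitively, such as a torus or a sphere. Let $\lambda$ be its invariant probability measure, which has full support. Call a noise model $\mathcal N\subseteq C(\mathcal X)$ *homogeneous* if it is convex, closed in the sup norm, and $G$-invariant.

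Averaging over $G$ shows that such a model contains the constant $\int\eta\,d\lambda$ for each of its members $\eta$. Its constants form a compact interval in $[0,1/2)$, whose midpoint we denote by $\eta_0$. If $\rho(\mathcal N)>0$, then $\eta_0>0$ and $\mathcal X$ is infinite, so $\lambda$ has no atoms.

We first show that slow decay of the widths forces the model to contain large balls of perturbations that are equally visible at every point.

**Lemma 7.** *Let $\mathcal N$ be homogeneous and $0<\theta<\rho(\mathcal N)$. For arbitrarily large $k$ there is a continuous $\phi:\mathcal X\to\mathbb R^k$, with coordinates orthonormal in $L^2(\lambda)$, such that $\|\phi(x)\|_2^2=k$ for all $x$ and*
$$\eta_0+\langle v,\phi\rangle\in\mathcal N\quad\text{whenever }\|v\|_2\le\theta^k.$$

*Proof.* We use the Peter–Weyl theorem in the following form (see Folland, 1995, Chapter 5). Let $\pi$ range over the nontrivial irreducible unitary representations of $G$, up to equivalence and conjugation, and let $d_\pi$ be the dimension of $\pi$. The real space $L^2(\lambda)$ is the orthogonal sum of the constants and invariant spaces $E_\pi\subseteq C(\mathcal X)$ with these properties:

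- $\dim E_\pi\le2d_\pi^2$, and each nonzero invariant subspace of $E_\pi$ has dimension at least $d_\pi$.
- The projection onto $E_\pi$ is $\Pi_\pi f=\int_G\psi_\pi(g)f(g^{-1}\cdot)\,dg$, where $\psi_\pi$ is $d_\pi$ or $2d_\pi$ times the real part of the character. In particular, $|\psi_\pi|\le2d_\pi^2$ and $\int\psi_\pi=0$.

For an orthonormal basis $(\phi_i)$ of a finite-dimensional invariant space $V\subseteq C(\mathcal X)$, the function $\sum_i\phi_i^2$ is invariant, and so equals $\dim V$. In particular, $\|f\|_\infty\le\sqrt{\dim V}\,\|f\|_2$ on $V$.

Let $B_\pi=\{f\in E_\pi:\eta_0\pm f\in\mathcal N\}$. This set is compact, convex, symmetric and invariant. Take $\eta\in\mathcal N$ with mean $\bar\eta$. Averaging its translates against the probability densities $1\pm\psi_\pi/(2d_\pi^2)$ shows that $\bar\eta\pm\Pi_\pi\eta/(2d_\pi^2)\in\mathcal N$. Averaging again with the constant $2\eta_0-\bar\eta\in\mathcal N$ gives $\Pi_\pi\eta\in4d_\pi^2B_\pi$.

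By John's theorem (John, 1948), a symmetric convex body of dimension $D$ has a unique inscribed ellipsoid of maximal volume, and is contained in $\sqrt D$ times that ellipsoid. Apply this to $B_\pi$ in its span. By uniqueness, the ellipsoid and its principal eigenspaces are invariant. Enumerate these eigenspaces, over all $\pi$, as $V_l$, with dimensions $D_l$ and semi-axes $s_l>0$. Then:

- $\eta_0+f\in\mathcal N$ for every $f\in V_l$ with $\|f\|_2\le s_l$.
- Every $\eta\in\mathcal N$ is the $L^2$ sum of $\bar\eta$ and its projections onto the $V_l$.
- The projection of $\eta$ onto $V_l\subseteq E_\pi$ has sup norm at most $\sqrt{D_l}\cdot4d_\pi^2\cdot\sqrt2\,d_\pi s_l\le6D_l^4s_l$.

Fix $\theta_1\in(\theta,\rho(\mathcal N))$, and let $D(j)$ be the total dimension of the $V_l$ with $s_l>\theta_1^j$. Suppose $D(j)\le j$ for all large $j$. Discarding the components with $s_l\le\theta_1^j$ then gives
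$$w_{j+1}(\mathcal N)\le\sum_{i\ge j}6(i+1)^4\theta_1^i=O(j^4\theta_1^j).$$
Here the expansion converges uniformly, so it equals $\eta$ everywhere by continuity. This bound contradicts $\theta_1<\rho(\mathcal N)$.

Hence, for infinitely many $j$, some finite collection of $V_l$ with $s_l>\theta_1^j$ has total dimension $k>j$. An element of their sum with norm at most $\theta_1^k/k$ is an average of at most $k$ elements, one in each $V_l$, of norm at most $\theta_1^k\le s_l$. For large $k$ we have $\theta_1^k/k\ge\theta^k$. By convexity, an orthonormal basis of this sum is the required $\phi$. ∎

The converse hides the target in the noise, as does the counterexample of (Hanneke, 2012). Its concept class is a tree of rapidly growing degrees, of the kind used by (Balcan et al., 2010; Hanneke et al., 2024). We control adaptive queries by averaging divergences from a common reference distribution, a standard device used for instance by (Arias-Castro et al., 2013).

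**Theorem 2.** *Let $\mathcal N$ be homogeneous, and write $\rho=\rho(\mathcal N)$. If $\rho>0$, some class of VC dimension $1$ has no universal $K$-activizer under $\mathcal N$ for any $K\ge3\cdot10^6/(\eta_0\rho^4)$. Consequently:*

*(i) Every VC class has a universal activizer under $\mathcal N$ if and only if $\rho=0$.*

*(ii) If $\rho>0$ and all members of $\mathcal N$ are at least $a>0$, then*
$$c_a\,\rho^{-4}\le S(\mathcal N)\le(3\cdot10^6/a)\,\rho^{-4}.$$

*Proof.* Parts (i) and (ii) follow from the first assertion and Theorem 1, since $\rho^*(\mathcal N)\le\rho$. To prove the first assertion, put
$$\theta=\rho/2,\qquad\delta=\theta^2/2,\qquad M=1+128/\eta_0.$$
Take dimensions $k_1<k_2<\cdots$ and maps $\phi_i$ from Lemma 7, and define
$$r_i=2^{-i}\theta^{k_i},\qquad N_i=\Big\lceil\Big(\frac3{2\theta^2}\Big)^{k_i}\Big\rceil,\qquad p_i=\frac{2^{-i-1}}{N_1\cdots N_i},$$
$$n_i=\Big\lfloor\frac{k_i}{r_i^2}\Big\rfloor,\qquad m_i=\Big\lceil\frac{320(M+2)k_i}{\delta^2r_i^2}\Big\rceil,\qquad\varepsilon_i=4p_ie^{-Mk_i}.$$
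We choose each $k_i$ so large, given its predecessors, that $N_i\ge8(n_i+1)$, $\ln(1/\varepsilon_i)=O(k_i)$, and
$$\sum_i\sqrt{k_i}\,r_i\le\tfrac12\min\{\eta_0,\tfrac12-\eta_0\},\qquad\sum_{l>i}r_l\le\frac{\delta r_i}8,\qquad\sum_{l>i}p_l\le\frac{\varepsilon_i}4,\tag{7}$$
$$\sum_{l<i}5^{k_l}\exp(-m_i\delta^2r_l^2/320)\le\frac{\varepsilon_i}4.\tag{8}$$
The first requirement is attainable because $N_i/n_i\ge(3/2)^{k_i}/(4^ik_i)$. Requirement (8) is attainable because its left side decays doubly exponentially in $k_i$, while its right side decays exponentially. The others hold whenever the $k_i$ increase fast enough.

*Codewords.* Fix $i$ and omit it from the notation. Draw $2N$ independent uniform vectors from the ball of radius $r$ in $\mathbb R^k$. A given one is within $\delta r$ of another with probability at most $2N\delta^k\le4(3/4)^k$. Their empirical second-moment matrix has mean $r^2I/(k+2)$ and mean squared Frobenius deviation at most $r^4/(2N)$.

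For large $k$, there is therefore an outcome in which this matrix has norm at most $2r^2/k$ and $N$ of the vectors are pairwise more than $\delta r$ apart. Call these vectors $v_{i,1},\dots,v_{i,N_i}$, and let $f_{i,j}=\langle v_{i,j},\phi_i\rangle$. Since $\|\phi_i(x)\|_2^2=k_i$,
$$\frac1{N_i}\sum_jf_{i,j}(x)^2\le4r_i^2\quad\text{for every }x.\tag{9}$$

*Distributions.* Identify the sequences $(j_1,\dots,j_i)$, with $i\ge1$ and $1\le j_l\le N_l$, with distinct points of $\mathcal X$. They are the nodes of a tree. For an infinite path $\sigma$, let $h_\sigma$ be $+1$ exactly on the nodes of $\sigma$, and let $\mathbb C=\{h_\sigma\}$. This class has VC dimension $1$. Indeed, two points can both be positive only if one is an ancestor of the other, and then the descendant cannot be positive alone.

Let $\mathcal D$ be $\lambda/2$ plus a mass $p_i$ at each node of depth $i$. Let $\mathcal D_\sigma$ have marginal $\mathcal D$, target $h_\sigma$, and noise function
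$$\eta_\sigma=\eta_0+\sum_if_{i,\sigma_i}=\sum_i2^{-i}(\eta_0+2^if_{i,\sigma_i}).$$
Since $\mathcal N$ is closed and convex, $\eta_\sigma\in\mathcal N$. By (7), $\eta_0$ plus any subcollection of the $f_{i,\sigma_i}$ takes values in $[\eta_0/2,\ 1/4+\eta_0/2]$. In particular, (1) holds with $\beta=1/2-\eta_0$.

*The passive algorithm.* Given $m\ge m_1$ examples, take the largest $i$ with $m_i\le m$ and use the first $m_i$ of them. For $l=1,\dots,i$ in turn, compute
$$\hat v_l=\frac2{m_i}\sum_{t\le m_i:\ X_t\text{ not a node}}\Big(\mathbb 1[Y_t=+1]-\eta_0-\sum_{l'<l}f_{l',\hat\sigma_{l'}}(X_t)\Big)\phi_l(X_t),$$
and let $\hat\sigma_l$ index a nearest codeword $v_{l,j}$. Return the classifier that is positive exactly on the $i$ decoded nodes. For $m<m_1$ the output is arbitrary.

To bound the probability that the first decoding error occurs at level $l$, substitute the true earlier indices in $\hat v_l$. By Bessel's inequality and (7), its mean is then within $\delta r_l/8$ of $v_{l,\sigma_l}$. Its inner product with a unit vector is an average of $m_i$ independent terms, each bounded by $2\sqrt{k_l}$ and with second moment at most $2$.

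Apply Bernstein's inequality at deviation $\delta r_l/8$, noting that $\sqrt{k_l}\,r_l\le1/8$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^{k_l}$, gives
$$\mathbb P\big(\|\hat v_l-\mathbb E\hat v_l\|_2>\delta r_l/4\big)\le5^{k_l}\exp(-m_i\delta^2r_l^2/320).$$
Outside this event, level $l$ is decoded correctly.

By (8), errors before level $i$ contribute at most $\varepsilon_i/4$ to the expected excess error. A first error at level $i$ has probability at most $e^{-Mk_i}$ and costs at most $2p_i$. The omitted deeper nodes cost at most $\varepsilon_i/4$, by (7). The total is at most $\varepsilon_i$.

Since the $\varepsilon_i$ decrease, this algorithm achieves
$$\Lambda_p(\nu+\varepsilon,\mathcal D_\sigma)=\min\{m_i:\varepsilon_i\le\varepsilon\},$$
with $\Lambda_p=\infty$ at all other arguments. Every $\mathcal D_\sigma$ is nontrivial for $\Lambda_p$, because $m_i\ge\theta^{-2k_i}$ and $\ln(1/\varepsilon_i)=O(k_i)$.

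*Active algorithms.* Fix any active algorithm. We may assume that it never requests the same index twice. Give it budget $n_i$. Fix all coordinates of $\sigma$ except the $i$th, and write $\sigma^j$ for the path with $\sigma_i=j$. Let $h^\circ$ be positive exactly on the first $i-1$ nodes common to these paths.

A *transcript* consists of the unlabeled data, the algorithm's random choices, and the requested labels. Consider three laws of the transcript, all with marginal $\mathcal D$:

- $Q^\circ$ uses target $h^\circ$ and noise $\eta_0+\sum_{l\ne i}f_{l,\sigma_l}$;
- $Q_j'$ uses target $h^\circ$ and noise $\eta_{\sigma^j}$;
- $Q_j$ uses $\mathcal D_{\sigma^j}$.

The Kullback–Leibler divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. Writing $x_t$ for the queried points, the chain rule and (9) give
$$\frac1{N_i}\sum_j\mathrm{KL}(Q^\circ\|Q_j')\le\frac4{\eta_0}\,\mathbb E_{Q^\circ}\sum_{t}\frac1{N_i}\sum_jf_{i,j}(x_t)^2\le\frac{16k_i}{\eta_0}.$$

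Let $E_j$ be the event that both of the following occur:

- no query falls in the subtree rooted at $(\sigma_1,\dots,\sigma_{i-1},j)$;
- the output differs from $h_{\sigma^j}$ at one of the $N_i$ nodes $(\sigma_1,\dots,\sigma_{i-1},\cdot)$.

Each transcript lies outside $E_j$ for at most $n_i+1\le N_i/8$ values of $j$. Two applications of Markov's inequality show that at least half of all $j$ satisfy both $Q^\circ(E_j)\ge1/2$ and $\mathrm{KL}(Q^\circ\|Q_j')\le64k_i/\eta_0$. The data processing inequality gives
$$\mathrm{KL}(Q^\circ\|Q_j')\ge Q^\circ(E_j)\ln\frac1{Q_j'(E_j)}-\ln2,$$
so these $j$ have $Q_j'(E_j)\ge\frac14e^{-128k_i/\eta_0}$.

The label laws defining $Q_j$ and $Q_j'$ agree outside the $j$th subtree, so $Q_j(E_j)=Q_j'(E_j)$. On $E_j$ the excess error is at least $\beta p_i$. Hence the expected excess error under $\mathcal D_{\sigma^j}$ is at least
$$\tfrac14\beta p_ie^{-128k_i/\eta_0}=\tfrac1{16}\beta e^{k_i}\varepsilon_i.\tag{10}$$

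Finally, draw the coordinates of $\sigma$ independently and uniformly. For each $i$, the bound (10) holds with probability at least $1/2$. By the reverse Fatou lemma, some $\sigma$ satisfies it for infinitely many $i$. For this $\sigma$, every $c<\infty$, and every $\Lambda_a$ achieved by the active algorithm, we have $\Lambda_a(\nu+c\varepsilon_i,\mathcal D_\sigma)>n_i$ infinitely often. Since $\Lambda_p(\nu+\varepsilon_i,\mathcal D_\sigma)=m_i$, the limit superior in (2) is at least
$$\lim_i\frac{n_i}{m_i}=\frac{\delta^2}{320(M+2)}>\frac{\eta_0\rho^4}{3\cdot10^6}.\qquad∎$$

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The implied constants in the next statement are absolute.

**Corollary 2.**

*(a) Let $R>0$ and $0<\alpha\le1/8$. Let $\mathcal N$ consist of the real functions on $\mathbb T$ that extend analytically to $|\mathrm{Im}\,z|<R$ with $|\eta(z)-1/4|\le\alpha$. Then $S(\mathcal N)=\Theta(e^{2R})$.*

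*(b) Let $t>0$. Let $\mathcal N$ consist of the solutions at time $t$ of the heat equation $\partial_tu=\nabla^2u$ on $\mathbb T^D$, with measurable initial values in $[1/8,3/8]$. If $D=1$, every VC class has a universal activizer under $\mathcal N$. If $D=2$, then $S(\mathcal N)=\Theta(e^{4t/\pi})$. If $D\ge3$, then $S(\mathcal N)=\Theta(1)$.*

*Proof.* Both models are convex, translation invariant, and bounded below by $1/8$. They are closed, by Montel's theorem in (a) and by weak-\* compactness of the set of initial values in (b). By Theorem 2, it remains to compute $\rho(\mathcal N)$.

At a frequency $j\ne0$, the Fourier coefficients are at most $\alpha e^{-R|j|}$ in (a) and $e^{-t|j|^2}/8$ in (b). Truncating the Fourier series bounds the widths from above.

Conversely, let $k+1$ be the number of frequencies with $|j|\le L$. Each model contains $1/4+T$ for every real trigonometric polynomial $T$ with these frequencies such that $(k+1)\|T\|_\infty$ is at most $\alpha e^{-RL}$ in (a), or at most $e^{-tL^2}/8$ in (b). A ball of radius $r$ in a $(k+1)$-dimensional subspace has $w_k=r$ (Pinkus, 1985, Chapter II), and translating a symmetric set cannot reduce its width.

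These bounds agree up to factors polynomial in $k$. They give $\ln w_k\sim-Rk/2$ in (a), and $\ln w_k\sim-t(k/\omega_D)^{2/D}$ in (b), where $\omega_D$ is the volume of the unit ball. Thus $\rho=e^{-R/2}$ in (a). In (b), $\rho$ equals $0$, $e^{-t/\pi}$ and $1$ in the three cases. ∎

## 7. Conclusions

Universal activizers for VC classes exist under every noise model whose widths decay superexponentially, and under countable unions of such models. Among homogeneous models this condition is exact. When such a model is also bounded away from zero, the exponential rate of its widths determines the optimal saving up to a constant factor.

Three questions remain. First, we have proved necessity only for homogeneous models. Without symmetry, an active learner may be able to concentrate its queries where the noise is most informative, so a general characterization would have to account for this. Second, when the noise rate may vanish, our bounds on the saving range from order $\rho^{-1}$ to order $\rho^{-4}$. Third, our construction is economical only in labels. It makes exponentially many calls to the passive algorithm and uses superpolynomially many unlabeled points, and we do not know whether polynomially many of each suffice.

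## References

Arias-Castro, E., Candès, E. J., and Davenport, M. A. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59, 2013.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. Sample amplification: Increasing dataset size even when learning is impossible. In *International Conference on Machine Learning*, 2020.

Balcan, M.-F., Hanneke, S., and Vaughan, J. W. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237, 1983.

Folland, G. B. *A Course in Abstract Harmonic Analysis*. CRC Press, 1995.

Hanneke, S. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587, 2012.

Hanneke, S. Agnostic active learning is always better than passive learning. In *Advances in Neural Information Processing Systems*, 2025.

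Hanneke, S., Karbasi, A., Moran, S., and Velegkas, G. Universal rates for active learning. In *Advances in Neural Information Processing Systems*, 2024.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948.

Le Cam, L. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1:38–53, 1973.

Pinkus, A. *n-Widths in Approximation Theory*. Springer, 1985.

Stein, S. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6:145–148, 1956.

Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23:339–362, 1995.

Yang, L. and Hanneke, S. Activized learning with uniform classification noise. In *International Conference on Machine Learning*, PMLR 28(2):370–378, 2013.
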